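\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title{Polynomial and general decay rates of partial autocorrelation coefficients of purely nondeterministic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partial autocorrelation coefficients and the autoregressive coefficients of a purely nondeterministic stationary process are known to have the same exponential decay rate.
We determine all monotone rates that pass from either sequence to the other, and all possible pairs of polynomial decay exponents.
The two exponents agree if the autoregressive exponent exceeds $3/2$. If it lies in $(1,3/2]$, they differ by at most $1/2$, and this bound is attained.
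\end{abstract}

\section{Introduction}
The partial autocorrelation coefficients $\phi_{nn}$ and the AR($\infty$) coefficients $\pi_n$ both measure how much a distant observation contributes to linear prediction.
Takemura \cite{takemura} proved that
\begin{equation}
\label{eq:known}
\limsup_{n\to\infty}|\phi_{nn}|^{1/n}=\limsup_{n\to\infty}|\pi_n|^{1/n}
\end{equation}
for short-memory processes, that is, those whose AR($\infty$) and MA($\infty$) coefficients are absolutely summable.
In the theory of orthogonal polynomials on the unit circle the $\phi_{nn}$ are called Verblunsky coefficients, and there the theorem of Nevai and Totik \cite{nevai-totik} gives \eqref{eq:known} for every purely nondeterministic process.

As is pointed out in \cite{takemura}, \eqref{eq:known} carries no information on polynomial rates. These need not agree.
The fractional ARIMA($0,d,0$) process with $0<d<1/2$ has $\pi_n$ of order $n^{-1-d}$, while $\phi_{nn}=d/(n-d)$ \cite{hosking}.
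One may therefore ask which rates are always shared, and how far apart the two sequences can be in the remaining cases.

In this paper we answer both questions for all purely nondeterministic processes.
Theorem \ref{th:exponents} lists the possible pairs of polynomial exponents.
Theorem \ref{th:rates} gives necessary and sufficient conditions for a monotone rate to pass from one sequence to the other.
The main new estimate is Theorem \ref{th:bound}, which bounds $\phi_{nn}$ by the tail of $\{\pi_n\}$ with no upper or lower bound on the spectral density.

Earlier refinements of \eqref{eq:known} are of three kinds.
In the exponential case, Simon \cite{simon-mero} and others relate the singularities of the two generating functions; see the survey \cite{simon-survey}.
Baxter's theorem \cite{baxter}, \cite[Chapter 5]{simon-book} treats weighted absolute summability, for positive continuous spectral densities.
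For long-memory processes, Inoue \cite{inoue-2008} obtains $\phi_{nn}\sim d/n$ when both the AR and the MA coefficients vary regularly, by means of a series representation of $\phi_{nn}$; see also \cite{bingham-etal} and, for second-order terms, \cite{cai}.
All these decay results use either a positive continuous density or a singularity of prescribed form. Our main results use only the size of the coefficients.
In this generality the closest estimate that we know is the one in the proof in \cite{takemura}, which turns $\pi_n=O(n^{-s})$, $s>1$, into $\phi_{nn}=O(n^{1-s})$.
We obtain $O(n^{1/2-s})$ for $1<s<3/2$ and $O(n^{-s})$ for $s\ge 3/2$, and neither exponent can be improved.

\section{Main results and their proofs}
By a \emph{process} we mean a nonzero, real, zero-mean, purely nondeterministic weakly stationary process $\{X_t\}_{t\in\mathbb Z}$. We scale it so that its Wold representation is
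\[
X_t=\sum_{k=0}^\infty \psi_k\epsilon_{t-k},\qquad \psi_0=1,\quad E(\epsilon_t^2)=1 .
\]
Its AR($\infty$) coefficients are defined by
\[
\Psi(z)=\sum_{k=0}^\infty\psi_kz^k,\qquad \Pi(z)=\frac1{\Psi(z)}=1-\sum_{n=1}^\infty\pi_nz^n\qquad(|z|<1).
\]
The best linear predictor of $X_t$ from the previous $n$ values is written $\sum_{j=1}^n\phi_{nj}X_{t-j}$, and $\phi_{nn}$ is the $n$-th partial autocorrelation coefficient. The polynomial decay exponents are
\[
a_X=\liminf_{n\to\infty}\frac{-\log|\phi_{nn}|}{\log n}\in[0,\infty],\qquad
b_X=\liminf_{n\to\infty}\frac{-\log|\pi_n|}{\log n}\in[-\infty,\infty].
\]

An integral without a differential is taken with respect to normalized Lebesgue measure on the unit circle, and $\|\cdot\|_p$ is the corresponding norm.
We write $[z^k]f$ for the $k$-th Fourier or Taylor coefficient of $f$, and $\|f\|_W=\sum_k|[z^k]f|$.
Thus the variance of $X_t$ is $\gamma_0=\|\Psi\|_2^2$, and the process has \emph{short memory} if $\|\Pi\|_W+\|\Psi\|_W<\infty$.

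\begin{theorem}
\label{th:exponents}
There is a process with $(a_X,b_X)=(a,b)$ if and only if one of the following holds:
\begin{enumerate}
\item[\rm(i)] $1<a=b\le\infty$;
\item[\rm(ii)] $1<b\le 3/2$ and $b-1/2\le a\le1$;
\item[\rm(iii)] $-\infty\le b\le1$ and $0\le a\le1$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{th:rates}
Let $\{w_n\}_{n\ge1}$ be a positive nonincreasing sequence tending to zero, and put $W_n=\sum_{k=1}^\infty\min(k,n)w_k$.
\begin{enumerate}
\item[\rm(i)] Every short-memory process satisfies
\[
\frac1{\|\Pi\|_W}\limsup_{n\to\infty}\frac{|\pi_n|}{w_n}
\le\limsup_{n\to\infty}\frac{|\phi_{nn}|}{w_n}
\le\|\Psi\|_W\limsup_{n\to\infty}\frac{|\pi_n|}{w_n}.
\]
\item[\rm(ii)] The implication $\phi_{nn}=O(w_n)\Rightarrow\pi_n=O(w_n)$ holds for all processes if and only if $\sum_n w_n<\infty$.
\item[\rm(iii)] The implication $\pi_n=O(w_n)\Rightarrow\phi_{nn}=O(w_n)$ holds for all processes if and only if
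\begin{equation}
\label{eq:test}
\sum_{n=1}^\infty w_n<\infty\quad\text{and}\quad\sum_{n=1}^\infty\frac1{W_n^2}=\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{th:bound}
For every process and all integers $N\ge1$ and $n\ge2N-1$,
\begin{equation}
\label{eq:bound}
|\phi_{nn}|\le35\sqrt{\gamma_0}\,\sum_{j=1}^\infty\Big(\sum_{jN\le k<(j+1)N}\pi_k^2\Big)^{1/2}.
\end{equation}
\end{theorem}

The choice $w_n=c^n$ in Theorem \ref{th:rates} gives \eqref{eq:known}.
Since finitely many terms do not matter, the theorem also shows that the rates $n^sc^n$ ($0<c<1$) and $\exp(-n^t)$ ($t>0$) are always shared.
Condition \eqref{eq:test} holds for $n^{-s}$ exactly when $s\ge3/2$, and for $n^{-3/2}(\log n)^t$ exactly when $t\le1/2$.
In Theorem \ref{th:exponents}, the fractional ARIMA processes with $d\ne0$ all lie on the line $a=1$.

We collect the standard facts used in the proofs; see \cite{brockwell-davis}, \cite{simon-book}.
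Let $\cH$ be the set of functions $\Psi$ in the Hardy space $H^2$ with real coefficients and $\Psi(0)=1$. Processes correspond to the outer functions in $\cH$.
For any $\Psi\in\cH$ we define $\pi_n$ by the expansion of $1/\Psi$ at zero and $\phi_{nj}$ by the spectral density $|\Psi|^2$, and write $\pi_n(\Psi)$, $\phi_{nj}(\Psi)$ and so on when necessary. For fixed indices these are continuous in the $H^2$ norm.
The polynomial $\Phi_n(z)=1-\sum_{j=1}^n\phi_{nj}z^j$ attains
\[
v_n=\min\{\|q\Psi\|_2^2:\ \deg q\le n,\ q(0)=1\},
\]
and $\int\bar z^j\Phi_n|\Psi|^2=0$ for $1\le j\le n$. The Durbin--Levinson algorithm reads
\begin{equation}
\label{eq:dl}
\Phi_n(z)=\Phi_{n-1}(z)-\phi_{nn}z^n\Phi_{n-1}(1/z),\qquad v_n=(1-\phi_{nn}^2)v_{n-1}.
\end{equation}
If $\Psi$ is outer, then $\|\Phi_n\Psi-1\|_2^2=v_n-1\to0$, so that $\Phi_n\to\Pi$ coefficientwise.
Any finite sequence in $(-1,1)$, followed by zeros, is the partial autocorrelation sequence of a causal AR process.
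Baxter's theorem, in the form of \cite[Theorem 4.1]{inoue-2008}, says that a process has short memory if and only if $\sum_n|\phi_{nn}|<\infty$.
Finally, an analytic function with positive real part in the disc is outer, products and reciprocals of outer functions are outer, and an outer function with boundary values in $L^2$ belongs to $H^2$.
Below $C$ and $c$ are positive constants that may change from line to line.

We begin with four lemmas containing the estimates. The first uses a formula of Geronimus and Freud (see \cite[(3.7)]{simon-survey}) and the summed form of \eqref{eq:dl}, as do the proofs in \cite{nevai-totik} and \cite{takemura}.

\begin{lemma}
\label{lem:short}
For a short-memory process, as $n\to\infty$,
\begin{align*}
\phi_{nn}&=\sum_{k=0}^\infty\psi_k\pi_{n+k}+o(1)\sup_{k\ge n}|\pi_k|,\\
\pi_n&=\phi_{nn}-\sum_{k=1}^\infty\pi_k\phi_{n+k,n+k}+o(1)\sup_{k\ge n}|\phi_{kk}|.
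\end{align*}
\end{lemma}

\begin{proof}
By Baxter's theorem and \eqref{eq:dl}, $\|\Phi_n\|_W\le\prod_k(1+|\phi_{kk}|)<\infty$ and $\sum_n\|\Phi_n-\Phi_{n-1}\|_W<\infty$. Hence $\|\Phi_n-\Pi\|_W\to0$. We have
\[
\phi_{nn}=-\int\bar z^n\Phi_n\bar\Psi=-\int\Pi\,\bar z^n\Phi_n|\Psi|^2=\sum_{k=0}^\infty\pi_{n+k}\int z^k\Phi_n|\Psi|^2,
\]
because the terms of $\Pi$ of degree less than $n$ drop out by orthogonality.
Now $\Phi_n|\Psi|^2\to\bar\Psi$ in the norm $\|\cdot\|_W$, and $\int z^k\bar\Psi=\psi_k$. This proves the first formula.

Summing the coefficients of $z^n$ in \eqref{eq:dl} gives
\begin{equation}
\label{eq:summed}
\pi_n=\sum_{k=0}^\infty\phi_{n+k,n+k}\,[z^k]\Phi_{n+k-1}.
\end{equation}
The second formula follows, since
$\sum_{k\ge0}|[z^k](\Phi_{n+k-1}-\Pi)|\le\sum_{l\ge n}\|\Phi_l-\Phi_{l-1}\|_W\to0$.
\end{proof}

The next lemma explains condition \eqref{eq:test}. The lower bound in its proof is a discrete analogue of an estimate of Shea and Wainger \cite{shea-wainger}.

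\begin{lemma}
\label{lem:test}
Let $\{w_n\}$ be positive, nonincreasing and summable. Then every process with $\pi_n=O(w_n)$ has short memory if and only if $\sum_nW_n^{-2}=\infty$.
\end{lemma}

\begin{proof}
Suppose that the series diverges and $\pi_n=O(w_n)$. If $\Pi(\zeta)=0$ with $|\zeta|=1$, then for $1/(n+1)\le t\le1/n$,
\[
|\Pi(\zeta e^{it})|\le C\sum_kw_k|e^{ikt}-1|\le 2CW_n/n .
\]
This gives $\int|\Psi|^2\ge c\sum_nW_n^{-2}=\infty$, which is impossible. So $\Pi$ has no zeros in the closed disc, and $\|\Psi\|_W<\infty$ by Wiener's lemma.

Suppose that the series converges. We may assume $\sum_kw_k=1$. Let $\Pi(z)=\sum_kw_k(1-z^k)$, which has positive real part in the disc.
Let $1/(n+1)\le t\le1/n$. The terms with $n/2\le k\le n$ show that $\operatorname{Re}\Pi(e^{it})\ge cnw_n$, and summation by parts gives $|\sum_{k>n}w_ke^{ikt}|\le Cnw_n$. Therefore
\[
\Big|\sum_{k>n}w_k+\sum_{k\le n}w_k(1-e^{ikt})\Big|\le C|\Pi(e^{it})| .
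\]
The number on the left has real part at least $\sum_{k>n}w_k$, and imaginary part of modulus at least $cn^{-1}\sum_{k\le n}kw_k$. Thus $|\Pi(e^{\pm it})|\ge cW_n/n$.
For $1\le|t|\le\pi$ we have $\operatorname{Re}\Pi(e^{it})\ge w_1(1-\cos1)$.
It follows that $1/\Pi$ is an outer function in $\cH$. Its process has $\pi_n=w_n$, and does not have short memory because $\Pi(1)=0$.
\end{proof}

For processes without short memory we use the quantities
\[
\beta_n=-\int\bar z^n\frac{\bar\Psi}{\Psi},\qquad
e_p(n)=\inf_{\deg q<n}\|1-q\Psi\|_p\quad(p=1,2),
\]
where $q$ runs over real polynomials. Minimizing over the scalar multiples of $q$ shows that $e_2(n)^2=1-1/v_{n-1}$ for integers $n\ge1$.
If $\Pi\in H^2$, then $\beta_n=\sum_{k\ge0}\psi_k\pi_{n+k}$ for $n\ge1$. This is the first term of Inoue's series for $\phi_{nn}$ \cite[Theorem 2.1]{inoue-2008}. The following lemma controls the remainder for every process.

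\begin{lemma}
\label{lem:phase}
For every process and $n\ge1$,
\[
|\phi_{nn}-\beta_n/v_{n-1}|\le e_2(n)^2,\qquad|\phi_{nn}|\le e_1(n)+e_2(n)^2 .
\]
\end{lemma}

\begin{proof}
If $\deg q<n$, then $\int\bar z^nq\bar\Psi=0$, and so
\begin{equation}
\label{eq:beta}
\beta_n=-\int\bar z^n(1-q\Psi)\frac{\bar\Psi}{\Psi}.
\end{equation}
In particular $|\beta_n|\le e_1(n)$. Since $\Phi_n$ is orthogonal to $z^n\Phi_{n-1}(1/z)$ with respect to $|\Psi|^2$, \eqref{eq:dl} gives $v_{n-1}\phi_{nn}=\int\bar z^n\Phi_{n-1}^2|\Psi|^2$. Expanding the square, in which the middle term integrates to zero, we find
\[
\int\bar z^n(\Phi_{n-1}\Psi-1)^2\frac{\bar\Psi}{\Psi}=v_{n-1}\phi_{nn}-\beta_n .
\]
The left-hand side has modulus at most $v_{n-1}-1$. Division by $v_{n-1}\ge1$ gives both assertions.
\end{proof}

\begin{lemma}
\label{lem:hadamard}
For every process and $n\ge2N-1$, the sum $e_1(n)+e_2(n)^2$ is at most the right-hand side of \eqref{eq:bound}.
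\end{lemma}

\begin{proof}
Write $\Pi=q+r$ with $r=\sum_{j\ge1}z^{jN}p_j$, where $q$ and all $p_j$ have degree less than $N$. We may assume $\sum_j\|p_j\|_2<\infty$, so that $\|r\|_W<\infty$.
Put $h=r\Psi=1-q\Psi$. Divide the circle into $N$ equal arcs $I$, and let
\[
\mu_I=\int_I|h|^2,\qquad S=\sum_I\sqrt{\mu_I/N}.
\]
By the Cauchy--Schwarz inequality, $e_1(n)\le\|h\|_1\le S$.

Let $T$ be the $N\times N$ Toeplitz matrix of the density $g=|q\Psi|^2$. Then
\[
v_{2N-2}(\Psi)^N\le v_{N-1}(q\Psi)^N\le\prod_{k=0}^{N-1}v_k(q\Psi)=\det T .
\]
As $\zeta$ runs over a rotated copy of the $N$-th roots of unity, the vectors $N^{-1/2}(\bar\zeta^k)_{0\le k<N}$ form an orthonormal basis. In this basis the diagonal entries of $T$ are $(F*g)(\zeta)$, where $F=N^{-1}|1+z+\dots+z^{N-1}|^2$ is the Fej\'er kernel.
We apply Hadamard's inequality and average its logarithm over the rotations. Since $g\le1+2|h|+\sum_I|h|^21_I$ and $\log(1+x)$ is subadditive on $[0,\infty)$, we obtain
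\[
\log v_{2N-2}\le\int\log(F*g)\le2\|h\|_1+\sum_I\int\log\big(1+F*(|h|^21_I)\big).
\]
Let $x\in[-1/2,1/2]$ be normalized arc length measured from the center of $I$. The bound $F(e^{2\pi iy})\le\min\{N,1/(4Ny^2)\}$ for $|y|\le1/2$ gives $F*(|h|^21_I)\le\mu_I/(Nx^2)$, as one sees by treating $|x|\le1/N$ and $|x|>1/N$ separately.
Since $\int_{\mathbb R}\log(1+u^2/x^2)\,dx=2\pi u$ for $u\ge0$, we conclude that
\[
e_2(n)^2\le1-1/v_{2N-2}\le\log v_{2N-2}\le(2+2\pi)S .
\]

It remains to bound $S$. We use Gallagher's argument for the large sieve \cite{gallagher}. If $\deg p<N$, then $\sup_I|p|^2\le N\int_I|p|^2+2\int_I|p|\,|dp/dx|$ and $\|dp/dx\|_2\le2\pi N\|p\|_2$, whence
$\sum_I\sup_I|p|^2\le(1+4\pi)N\|p\|_2^2$.
The Cauchy--Schwarz and Minkowski inequalities now give
\[
S\le N^{-1/2}\|\Psi\|_2\Big(\sum_I\sup_I|r|^2\Big)^{1/2}\le\sqrt{1+4\pi}\,\sqrt{\gamma_0}\sum_{j\ge1}\|p_j\|_2 .
\]
The lemma follows because $(3+2\pi)\sqrt{1+4\pi}<35$.
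\end{proof}

If $\pi_k=O(k^{-s})$ with $s>1$, the right-hand side of \eqref{eq:bound} is $O(N^{1/2-s})$. Hence the last two lemmas show that
\begin{equation}
\label{eq:half}
b_X>1\quad\Longrightarrow\quad a_X\ge b_X-1/2 .
\end{equation}

We turn to the examples. To show that \eqref{eq:half} is sharp, we start from a barely integrable spectral density and make it oscillate close to its pole. There $\Pi$ is small, so the oscillation has little effect on $\pi_n$.

\begin{lemma}
\label{lem:middle}
If $a\le1$ and $1<b\le a+1/2$, there is a process with $(a_X,b_X)=(a,b)$.
\end{lemma}

\begin{proof}
\emph{Construction.} Let
\[
A(z)=\sum_{k\ge0}A_kz^k=(1-z)^{1/2}L(z),\qquad L(z)=1-\tfrac1{10}\log(1-z).
\]
In the disc $\operatorname{Re}L>0.93$ and $|\operatorname{Im}L|<0.16$, so $|\arg L|<1/5$. Near $t=0$ the function $|A(e^{it})|^{-2}$ is of order $|t|^{-1}(\log|t|)^{-2}$. Thus $1/A$ is an outer function in $\cH$.
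Differentiating $[z^k](1-z)^d=\Gamma(k-d)/(\Gamma(-d)k!)$ at $d=1/2$ gives $A_k=O(k^{-3/2}\log k)$. By Lemma \ref{lem:hadamard}, the function $1/A$ has $e_1(n)+e_2(n)^2=O(n^{-1}\log n)$.

Note that $a>1/2$. For $j\ge1$ put
\[
n_j=2^{4^j},\qquad m_j=2^{\lfloor a4^j\rfloor},\qquad M_j=n_j/m_j,\qquad\eta_j=2^{-j}/100 .
\]
Then $n_j^a/2\le m_j\le n_j^a$, $m_{j+1}\ge n_j$ and $\eta_j=n_j^{-o(1)}$.
Let $R_j$ be the normalized Rudin--Shapiro polynomial \cite{rudin}. It has degree $M_j-1$, all its coefficients are $\pm M_j^{-1/2}$, and $\|R_j\|_\infty\le\sqrt2$. Define
\begin{gather*}
D_j=\frac{1+z+\dots+z^{m_j-1}}{m_j},\qquad U_j=zD_j^3R_j(z^{m_j}),\\
V_j=m_j(1-z)U_j=z(1-z^{m_j})D_j^2R_j(z^{m_j}),\\
g_j=\eta_j\big(s_jV_j+\eta_jz^{6n_j}U_j+n_j^{-b}z^{n_j}\big),\qquad G=1+\sum_{j\ge1}g_j,\qquad\Pi=AG,
\end{gather*}
with signs $s_j=\pm1$ chosen below. The polynomials $U_j,V_j$ have degree less than $3n_j$ and modulus at most $3|D_j|^2$ on the circle. Also $|D_j|\le1$ and $\int|D_j|^2=1/m_j$. Hence
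\[
\deg g_j<9n_j,\qquad\|g_j\|_1\le C\eta_j/m_j,\qquad\sum_j\|g_j\|_\infty\le1/20 .
\]
So $\Psi=1/\Pi$ is an unbounded outer function in $\cH$.

Given $s_1,\dots,s_{j-1}$, let
\[
G_\pm=1+\sum_{i<j}g_i+\eta_jn_j^{-b}z^{n_j}\pm\eta_jV_j,\qquad J_\pm=\int\frac{AU_j}{\bar A\bar G_\pm}.
\]
Since $(1-\bar z)A/\bar A=|1-z|L/\bar L$ on the circle,
\[
J_--J_+=2\eta_j\int m_j|1-z|\,|U_j|^2\,\frac{L}{\bar L\bar G_+\bar G_-}.
\]
The last fraction has real part at least $1/2$, because $|\arg L|\le1/5$ and $|G_\pm-1|\le1/20$.
On the arc $|\arg z|\le\pi/m_j$ we have $|D_j|\ge2/\pi$. Keeping only this arc gives
\[
\operatorname{Re}(J_--J_+)\ge\frac{c\eta_j}{m_j}\int_{-\pi}^{\pi}|t|\,|R_j(e^{it})|^2\,dt\ge\frac{c\eta_j}{m_j}(2\pi-4),
\]
as $|R_j|^2$ has mean $1$ and is at most $2$. We can therefore choose $s_j$ so that
\begin{equation}
\label{eq:J}
|J_{s_j}|\ge c\eta_j/m_j .
\end{equation}

\emph{The exponent $a_X$.} Let $P$ be a real polynomial with $\deg P\le n/2$ and $\|P-1\|_\infty\le1/20$. We use the identity
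\[
1-qP\Psi=\frac{G-P}{G}+\frac PG\Big(1-\frac qA\Big)
\]
with $\deg q<n/2$. Together with \eqref{eq:beta} and the estimate for $1/A$, it gives
\begin{align}
e_p(n)^p&\le C\|G-P\|_p^p+O(n^{-1}\log n)\qquad(p=1,2),\label{eq:ep}\\
\beta_n&=-\int\bar z^n(G-P)\frac{A}{\bar A\bar G}+O(n^{-1}\log n).\label{eq:betaP}
\end{align}
For $P=1+\sum_{18n_j\le n}g_j$ we have $\|G-P\|_2^2\le\|G-P\|_1\le Cn^{-a}$. Thus $a_X\ge a$ by Lemma \ref{lem:phase}. If $a=1$, equality follows from Baxter's theorem, since $\Psi$ is unbounded.

If $a<1$, take $n=6n_j$ and $P=G_{s_j}$. Then $G-P=\eta_j^2z^nU_j+\sum_{i>j}g_i$, and the last sum has $L^1$ norm and squared $L^2$ norm $O(1/n_j)$.
Put $E_j=\eta_j^4/m_j+n_j^{-1}\log n_j$. We have $\|G-P\|_2^2=O(E_j)$, and so $e_2(n)^2=O(E_j)$ by \eqref{eq:ep}.
Replacing $1/\bar G$ by $1/\bar P$ in \eqref{eq:betaP} changes the integral by $O(\|G-P\|_2^2)$. Therefore
\[
\beta_n=-\eta_j^2J_{s_j}+O(E_j).
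\]
Since $E_j=o(\eta_j^3/m_j)$ and $v_{n-1}\to1$, Lemma \ref{lem:phase} and \eqref{eq:J} give $|\phi_{nn}|\ge c\eta_j^3/m_j=n^{-a-o(1)}$ for large $j$. Hence $a_X=a$.

\emph{The exponent $b_X$.} As $A(1)=0$, we have $A=\sum_kA_k(z^k-1)$ and
\[
\|AD_j\|_W\le2\sum_k|A_k|\min(k/m_j,1)\le Cm_j^{-1/2}\log m_j .
\]
The coefficients of $D_jR_j(z^{m_j})$ have modulus at most $m_j^{-1}M_j^{-1/2}$. Each of $AU_j$ and $AV_j$ is the product of $AD_j$, $D_jR_j(z^{m_j})$ and a polynomial with $\|\cdot\|_W\le2$. Their coefficients are thus bounded by
$Cm_j^{-1}n_j^{-1/2}\log m_j\le Cn_j^{-a-1/2}\log n_j$. This proves
\[
\big|[z^k]\big(A(s_jV_j+\eta_jz^{6n_j}U_j)\big)\big|\le Ck^{-a-1/2}\log k
\]
for $2\le k\le18n_j$. The same bound holds for $k>18n_j$, because then the left-hand side is at most
$3M_j^{1/2}\max_{i\ge k/2}|A_i|\le Ck^{-1-a/2}\log k$, and $a\le1$. Summing over $j$ with the weights $\eta_j$, we get
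\[
-\pi_k=\sum_{j:\,k/2<n_j\le k}\eta_jn_j^{-b}A_{k-n_j}+O(k^{-a-1/2}\log k).
\]
The sum is $O(k^{-b})$, and it equals $\eta_jn_j^{-b}$ at $k=n_j$. So $b_X\ge b$, with equality if $b<a+1/2$. If $b=a+1/2$, equality follows from \eqref{eq:half}.
\end{proof}

The remaining examples are limits of ARMA processes. They are obtained from the following form of Baire's theorem.

\begin{lemma}
\label{lem:baire}
Let $\cA\subset\cH$ be a nonempty set of outer functions. Let $\cO_1,\cO_2,\dots$ be open subsets of $\cH$ such that each $\cA\cap\cO_j$ is dense in $\cA$. Then the closure of $\cA$ contains an outer function that lies in every $\cO_j$.
\end{lemma}

\begin{proof}
The set of $\Psi\in\cH$ with $\|1-q\Psi\|_2<1/j$ for some polynomial $q$ is open and contains $\cA$. By Beurling's theorem, a function lying in all these sets is outer. Apply Baire's theorem in the closure of $\cA$ to these sets and the $\cO_j$.
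\end{proof}

\begin{lemma}
\label{lem:nonsummable}
Let $\{w_n\}$ be as in Theorem \ref{th:rates}, with $\sum_nw_n=\infty$. Then each of the implications in parts {\rm(ii)} and {\rm(iii)} of that theorem fails for some process.
\end{lemma}

\begin{proof}
For any integer $K\ge0$ and any $t>0$, there are arbitrarily large $N$ and corresponding $N'\ge N+K$ such that
\begin{equation}
\label{eq:block}
w_{N+K}\ge0.95\,w_N,\qquad t/2\le\sum_{k=N}^{N'}w_k\le t .
\end{equation}
Indeed, if the first inequality failed for all large $N$, then $w_n$ would decay geometrically. The second can be arranged because $w_n\to0$ and $\sum_nw_n=\infty$. Below a tilde marks the quantities of a modified process, and $N\to\infty$ subject to \eqref{eq:block}.

For (ii), let $\cA$ correspond to the causal AR processes with $-w_k\le\phi_{kk}\le0$ for all $k$. By \eqref{eq:dl}, the coefficients of $\Phi_n$ are then nonnegative and nondecreasing in $n$.
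Take such a process, of order $K$, and let $s=\Pi(1)$. Use \eqref{eq:block} with $t=1$ and $N>K$, and change $\phi_{kk}$ to $-w_k$ for $N\le k\le N'$. By \eqref{eq:summed} and \eqref{eq:dl},
\[
|\tilde\pi_N|\ge\sum_{k=0}^Kw_{N+k}[z^k]\Pi\ge0.95\,sw_N,\qquad\tilde\Pi(1)=s\prod_{k=N}^{N'}(1+w_k)\ge\tfrac32s .
\]
Moreover $\tilde\Phi_{N-1}=\Pi$, so $\|\Pi\tilde\Psi-1\|_2^2=\prod_{k=N}^{N'}(1-w_k^2)^{-1}-1\to0$, and $\tilde\Psi\to\Psi$.
Finitely many such steps make $s$ as large as we wish while moving $\Psi$ as little as we wish. Hence Lemma \ref{lem:baire} applies with $\cO_j=\{\sup_n|\pi_n|/w_n>j\}$. It yields a process with $|\phi_{nn}|\le w_n$ and $\pi_n\ne O(w_n)$.

For (iii), let $\cA$ consist of the functions $1/\Pi$, where $\Pi$ is a polynomial with $0\le\pi_k\le w_k$ and $s=\Pi(1)>0$. Then $|\Pi|\ge s$ in the closed disc, $\psi_k\ge0$ and $\sum_k\psi_k=1/s$.
Choose $K$ with $\sum_{k\le K}\psi_k\ge0.95/s$. Use \eqref{eq:block} with $t=s/4$ and $N>\max(K,\deg\Pi)$, and put $\tilde\Pi=\Pi-h$, where $h=\sum_{k=N}^{N'}w_kz^k$.
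Then $3s/4\le\tilde\Pi(1)\le7s/8$ and $\|h\|_2^2\le sw_N/4$, so $\tilde\Psi-\Psi=h\Psi\tilde\Psi\to0$ in $H^2$. Furthermore,
\[
\tilde\beta_N\ge\sum_{k=0}^K\psi_kw_{N+k}\ge\frac{0.9\,w_N}{s},\qquad
\tilde e_2(N)^2\le\|1-\Pi\tilde\Psi\|_2^2=\|h\tilde\Psi\|_2^2\le\frac{4w_N}{9s}.
\]
In particular $\tilde v_{N-1}\to1$, and Lemma \ref{lem:phase} gives $\tilde\phi_{NN}\ge w_N/(3s)$ for large $N$.
Repeating the step makes $s$ arbitrarily small. So Lemma \ref{lem:baire} applies with $\cO_j=\{\sup_n|\phi_{nn}|/w_n>j\}$, and yields a process with $|\pi_n|\le w_n$ and $\phi_{nn}\ne O(w_n)$.
\end{proof}

Call $\Psi\in\cH$ an \emph{ARMA function} if it is rational with no zeros or poles in the closed disc. Put $\lambda_n=-\log(1-\phi_{nn}^2)=\log(v_{n-1}/v_n)$.

\begin{lemma}
\label{lem:arma}
\begin{enumerate}
\item[\rm(i)] Let $\theta(z)=(1-\tau z)/(1-\rho z)$ with $\rho,\tau\in(0,1)$, and let $r$ be a positive integer. Then $|\phi_{nn}(\theta^r)|\le C_r/n$, where $C_r$ depends only on $r$.
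\item[\rm(ii)] For each ARMA function $\Psi$ there are $C_0$ and $n_0$ such that, for all $\Theta\in\cH$ and $n\ge n_0$,
\[
\lambda_n(\Psi\Theta)\le n^{-3}+\sum_{|k-n|\le C_0\log n}\lambda_k(\Theta).
\]
The same holds with $\Psi\Theta$ and $\Theta$ interchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $m=\lceil n/(2r)\rceil$ and $D(z)=m^{-1}\sum_{k<m}(\tau z)^k$. Since $1-D^2$ vanishes at $1/\tau$, the function $q=(1-D^2)^r/\theta^r$ is a polynomial, and its degree is less than $n$.
On the circle $|1-q\theta^r|\le2^r|D|^2$, where $|D|\le1$ and $\int|D|^2\le1/m$. Now apply Lemma \ref{lem:phase}.

(ii) Let $q$ be the Taylor polynomial of $1/\Psi$ of degree $l$. Then $\log\|q\Psi\|_\infty^2\le Ce^{-cl}$. Multiplying the minimizing polynomial for $\Theta$ by $q$, we get
\[
\log v_{k+l}(\Psi\Theta)\le\log v_k(\Theta)+Ce^{-cl}\qquad(k\ge0).
\]
The Taylor polynomial of $\Psi$ gives the same inequality with $\Psi\Theta$ and $\Theta$ interchanged. For $l<n$ it follows that
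\[
\lambda_n(\Psi\Theta)\le\log v_{n-l-1}(\Theta)-\log v_{n+l}(\Theta)+2Ce^{-cl}=\sum_{|k-n|\le l}\lambda_k(\Theta)+2Ce^{-cl},
\]
and symmetrically. Take $l=\lfloor C_0\log n\rfloor$ with $C_0$ large.
\end{proof}

\begin{lemma}
\label{lem:low}
If $0\le a\le1$ and $-\infty\le b\le1$, there is a process with $(a_X,b_X)=(a,b)$.
\end{lemma}

\begin{proof}
Let $\cA$ be the set of ARMA functions such that, for all $n\ge1$,
\begin{align}
|\phi_{nn}|&<n^{-a}\log(n+2),\label{eq:c1}\\
|\pi_n|&<n^{-b}\log(n+2),\label{eq:c2}
\end{align}
where \eqref{eq:c2} is omitted if $b=-\infty$. This set contains the constant $1$.
Put $b_j=b$ if $b$ is finite and $b_j=-j$ otherwise, and consider the open sets
\[
\cO_j=\{|\phi_{nn}|>n^{-a-1/j}\text{ for some }n>j\},\qquad
\cO_j'=\{|\pi_n|>n^{-b_j}\text{ for some }n>j\}.
\]
An outer function in the closure of $\cA$ that lies in all these sets has exponents $(a,b)$. By Lemma \ref{lem:baire}, it suffices to fix $j$ and $\Psi\in\cA$, and to approximate $\Psi$ from $\cA\cap\cO_j$ and from $\cA\cap\cO_j'$.

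The approximants have the form $\Psi\Theta$ with an ARMA function $\Theta$. Fix $C$ and $a'\in(0,1]$ with $a'\ge a$. We claim that
\begin{equation}
\label{eq:stable}
\text{if }|\phi_{nn}(\Theta)|\le Cn^{-a'}\text{ for all $n$ and $\|\Theta-1\|_2$ is small enough, then $\Psi\Theta$ satisfies \eqref{eq:c1}.}
\end{equation}
Indeed, Lemma \ref{lem:arma}(ii) gives $\phi_{nn}(\Psi\Theta)=O(n^{-a'}\sqrt{\log n})$ uniformly in $\Theta$. This settles all $n$ beyond a fixed index, and continuity settles the others.

\emph{Approximation from $\cA\cap\cO_j$.} Let $a'=a$ if $a>0$, and $a'=1/(2j)$ if $a=0$. For a large integer $\ell$ put $M=\lceil\ell^{1/a'-1}\rceil$ and $N=\ell M$.
Take $\theta$ as in Lemma \ref{lem:arma}, with $\rho$ close to $1$ and $\tau=\rho-\sqrt{(1-\rho^2)/\ell}$. Let $\Theta(z)=\theta(z^M)$.
Since $\theta=1+(\rho-\tau)\sum_{k\ge1}\rho^{k-1}z^k$, we have $\|\Theta-1\|_2^2=1/\ell$.

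The autocovariance of $\theta$ is $1+1/\ell$ at lag zero. At lag $k\ge1$ it is $(\rho-\tau)\rho^{k-1}+\rho^k/\ell$, which tends to $1/\ell$ as $\rho\uparrow1$. The Yule--Walker equations then give $\phi_{kk}(\theta)\to1/(\ell+k)$.
Hence, by Lemma \ref{lem:arma}(i), for all $\rho$ sufficiently close to $1$ (depending on $\ell$),
\[
|\phi_{kk}(\theta)|\le\frac{C}{\max(\ell,k)}\le2C(kM)^{-a'}\quad(k\ge1),\qquad
\phi_{\ell\ell}(\theta)\ge\frac1{3\ell}\ge\frac{N^{-a'}}3,
\]
with an absolute constant $C$. The process of $\Theta$ interleaves $M$ uncorrelated copies of that of $\theta$. So its partial autocorrelation is $\phi_{kk}(\theta)$ at lag $kM$ and zero at the other lags.
By \eqref{eq:stable}, $\Psi\Theta$ satisfies \eqref{eq:c1} when $\ell$ is large.
The interchanged form of Lemma \ref{lem:arma}(ii), applied at lag $N$, gives a lag $k$ with $|k-N|\le C_0\log N$ and $|\phi_{kk}(\Psi\Theta)|\ge cN^{-a'}/\sqrt{\log N}$. As $a'<a+1/j$, we have $\Psi\Theta\in\cO_j$ for large $\ell$.

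Now fix such an $\ell$, as large as we please, and let $\rho\uparrow1$. We have
\[
1/\Theta=1-(\rho-\tau)\sum_{k\ge1}\tau^{k-1}z^{kM},\qquad(\rho-\tau)\tau^{k-1}\le(1-\tau)\tau^{k-1}\le1/k .
\]
The coefficients of $1/\Psi$ decay exponentially, so $\pi_n(\Psi\Theta)=O(1/n)$ uniformly in $\rho$. Also $\pi_n(\Psi\Theta)\to\pi_n(\Psi)$ for each $n$. Since $b\le1$, \eqref{eq:c2} holds for $\rho$ close to $1$. Thus $\Psi\Theta\in\cA\cap\cO_j$, and $\|\Psi\Theta-\Psi\|_2\le\|\Psi\|_\infty\ell^{-1/2}$.

\emph{Approximation from $\cA\cap\cO_j'$.} Fix a positive integer $r>1-b_j$, and let $\Theta=\theta^r$, now with $\rho\le\tau<1$. Then $\|\theta-1\|_\infty\le1$ and $\|\theta-1\|_2^2\le1-\rho$. So $\Theta\to1$ in $H^2$ as $\rho\uparrow1$, uniformly in $\tau$.
By Lemma \ref{lem:arma}(i) and \eqref{eq:stable} with $a'=1$, $\Psi\Theta$ satisfies \eqref{eq:c1} for $\rho$ close to $1$. For fixed $\rho$ put
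\[
\kappa(\tau)=\max_{n\ge1}\frac{|\pi_n(\Psi\Theta)|\,n^{b_j}}{\log(n+2)} .
\]
The coefficients decay exponentially, locally uniformly in $\tau\in[\rho,1)$, so the maximum exists and is continuous in $\tau$.
The value $\kappa_0=\kappa(\rho)$ is that for $\Psi$ itself, and $\kappa_0<1$ if $b$ is finite.
As $\tau\uparrow1$, the coefficients of $1/(\Psi\Theta)$ converge to those of $\Pi(z)(1-\rho z)^r(1-z)^{-r}$, which are asymptotic to a nonzero multiple of $n^{r-1}$. Hence $\kappa(\tau)\to\infty$.

Fix $\kappa_1>\kappa_0$, with $\kappa_1<1$ if $b$ is finite, and for each $\rho$ choose $\tau$ with $\kappa(\tau)=\kappa_1$. Then $\Psi\Theta\in\cA$ for $\rho$ close to $1$.
Since $\Psi\Theta\to\Psi$ and $\kappa_1>\kappa_0$, the lag $n$ at which the maximum is attained tends to infinity as $\rho\uparrow1$. At this lag $|\pi_n|=\kappa_1n^{-b_j}\log(n+2)$, so eventually $\Psi\Theta\in\cO_j'$.
\end{proof}

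The three theorems now follow from the lemmas.

\begin{proof}[Proof of Theorem \ref{th:bound}]
Combine Lemmas \ref{lem:phase} and \ref{lem:hadamard}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rates}]
Since $w_n$ is nonincreasing, any sequence $\{x_n\}$ satisfies $\limsup_nw_n^{-1}\sup_{k\ge n}|x_k|=\limsup_n|x_n|/w_n$. So (i) follows from Lemma \ref{lem:short}.

If $\sum_nw_n=\infty$, both implications fail by Lemma \ref{lem:nonsummable}. Let $\sum_nw_n<\infty$.
Then $\phi_{nn}=O(w_n)$ forces short memory by Baxter's theorem, and (i) gives $\pi_n=O(w_n)$. This proves (ii).
For the same two reasons, a process with $\pi_n=O(w_n)$ satisfies $\phi_{nn}=O(w_n)$ exactly when it has short memory. Thus (iii) follows from Lemma \ref{lem:test}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exponents}]
If $a_X>1$, the process has short memory by Baxter's theorem, and Theorem \ref{th:rates}(i) with $w_n=n^{-s}$, $s>0$, gives $b_X=a_X$.
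If $a_X\le1<b_X$, then \eqref{eq:half} puts the pair in case (ii). The only other possibility is case (iii).

Conversely, the pairs in (ii) and (iii) occur by Lemmas \ref{lem:middle} and \ref{lem:low}.
For $1<b<\infty$ take $\pi_n=cn^{-b}$ with $c>0$ and $\sum_n\pi_n<1$. This defines a short-memory process, which has $a_X=b_X=b$ by Theorem \ref{th:rates}(i). White noise gives $a_X=b_X=\infty$.
\end{proof}

\end{document}
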